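\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathrm{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sh}{\mathcal{S}}

\begin{document}
\begin{center}
{\Large\textbf{A Chebyshev inequality for an autoregression with intercept\\[1ex] and an arbitrary error distribution}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} We ask whether any error distribution can make the usual $t$-ratio for the coefficient of an AR(1) model with intercept unbounded in probability. The answer is no. If the errors are iid, or merely exchangeable, and are almost surely not all equal, then $P(|T_n|>\lambda)\le C(\lambda^{-2}+n^{-1})$ with an absolute constant $C$. This holds for every sample size, intercept, initial value and coefficient $\rho\in\mathbb R$, without moment, tail or symmetry conditions, and the order is exact. We also obtain uniform convergence rates and a finite-sample confidence set for $\rho$. For AR($p$) models, we determine the best constant in the corresponding inequality up to a factor depending only on $p$. It is governed by the separation of the explosive roots, and is infinite exactly when one of them is repeated.

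\section{Introduction}

The first-order autoregression with intercept,
\begin{equation}\label{mod:1}
y_t=\mu+\rho y_{t-1}+e_t,\qquad t=1,\dots,n,
\end{equation}
is usually fitted by least squares, and inference on $\rho$ is based on the $t$-ratio $T_n$. The large sample theory splits into the stationary, unit root, near unit root, moderate deviation and explosive cases. For errors with finite variance, see \cite{And59}, \cite{DF79}, \cite{Phi87} and \cite{PM07} when $\mu=0$, and \cite{WY15} and \cite{Fei18} when $\mu\ne0$.

The theory splits again according to the tails of the errors; see \cite{DR86} and \cite{CT89} for errors attracted to a stable law. \cite{LL18} went through all five cases with $\mu\neq0$ and a slowly varying truncated second moment. In their results an infinite variance always slows down $\hat\mu$, whereas the rate of $\hat\rho$ never falls below $\sqrt n$. They closed by asking for inference that is valid in all cases at once.

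This asymmetry has a simple source. Once an intercept is fitted, the sample mean of the errors can be absorbed into $\mu$, and rescaling the series does not change $\hat\rho$. Neither step uses a moment. This suggests a question that we have not seen in the literature: \emph{is there any error distribution at all for which the usual standard error understates the error of $\hat\rho$ by an unbounded factor?}

The uniform results known to us restrict either the errors or the root. The theory of \cite{Mik07}, \cite{AG14} and \cite{ALZ26} is uniform over stationary and unit roots, but needs more than two moments. The finite-sample bounds of \cite{BT08}, \cite{SMTJR18} and \cite{SR19} for autoregressions assume Gaussian or sub-Gaussian errors. \cite{KM25} assume only four moments, but use another estimator and many independent trajectories. Distribution-free results for serial correlations go back to \cite{WW43}; see also \cite{DRoy85} and, under symmetry, \cite{DFH06}. These concern independent or exchangeable \emph{observations}, which is the case $\rho=0$.

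In this paper we restrict neither the error distribution nor the root, and prove the following.
\begin{itemize}
\item R1) $T_n$ satisfies a Chebyshev inequality with an absolute constant, and $\hat\rho$ is uniformly $\sqrt n$-consistent, with faster rates near and outside the unit circle. The tail order $\lambda^{-2}$ cannot be improved (Theorem \ref{th:1}).
\item R2) The inequality extends to AR($p$) models with at most one explosive root. With several explosive roots, the best constant grows logarithmically as two of them approach each other, and we give matching upper and lower bounds (Theorem \ref{th:2}).
\item R3) A permutation confidence set for $\rho$, valid in finite samples, always lies within a bounded number of standard errors of $\hat\rho$ (Theorem \ref{th:3}).
\end{itemize}

Section 2 describes the method and states the results. Section 3 contains the proofs, and Section 4 concludes.

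\section{Methodology and main results}

We treat \eqref{mod:1} as the case $p=1$ of
\begin{equation}\label{mod:p}
y_t=\mu+\phi_1y_{t-1}+\dots+\phi_py_{t-p}+e_t,\qquad t=1,\dots,n,
\end{equation}
with real coefficients. Let $\rho_1,\dots,\rho_p$ be the roots, listed with multiplicity, of $\chi(z)=z^p-\phi_1z^{p-1}-\dots-\phi_p$. A root is \emph{explosive} if its modulus exceeds one. We assume only that
\begin{itemize}
\item C1) the vector $e=(e_1,\dots,e_n)^\top$ is exchangeable;
\item C2) the initial values $(y_0,\dots,y_{1-p})$ are independent of $e$.
\end{itemize}
All parameters and distributions may depend on $n$. The letters $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\F$ for the Frobenius norm, and $A^*$ for the conjugate transpose.

Let $\X\subset\mathbb R^n$ be the span of $\one=(1,\dots,1)^\top$ and the vectors $(y_{t-j})_{t=1}^n$, $1\le j\le p$, and let $\Pi$ be the orthogonal projection on $\X$. With $\bar e$ the sample mean of the errors, put
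\[
\tilde e=e-\bar e\one,\qquad s_n^2=\|\tilde e\|^2/n,\qquad Q_n=\|\Pi\tilde e\|^2/s_n^2\in[0,n],
\]
where $Q_n=0$ if $s_n=0$. Thus $Q_n$ is the score statistic for $\phi=(\phi_1,\dots,\phi_p)$ at its true value. The usual $F$-statistic, when defined, equals $(n-p-1)Q_n/\{p(n-Q_n)\}$.

\subsection{Reduction to permuted errors}

Condition on the initial values and the order statistics of $e$, and suppose that $s_n>0$. Then $y_t/s_n$ satisfies \eqref{mod:p} with the nonrandom intercept $(\mu+\bar e)/s_n$ and the errors $\tilde e/s_n$, while $\X$ and $Q_n$ are unchanged. Our bounds are trivial for $n\le3$ once $C$ is large. It therefore suffices to work under the condition
\begin{itemize}
\item C0) $n\ge4$, the initial values are nonrandom, and $e$ is a uniformly random permutation of a nonrandom vector $v$ with $\sum v_i=0$ and $\sum v_i^2=n$.
\end{itemize}
Under C0) we have $Q_n=\|\Pi e\|^2$.

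A single error may still carry almost all of $\sum e_t^2$. We deal with this by averaging over sliding windows, so that every $e_t^2$ away from the ends of the sample receives the same weight. For $1\le m\le n$, the \emph{windows} are the sets
\[
W=\{s+1,\dots,s+m\}\cap\{1,\dots,n\},\qquad 1-m\le s\le n-1.
\]
Every $t$ lies in exactly $m$ windows. A window is \emph{full} if it has $m$ elements. We write $e_W=(e_t)_{t\in W}$.

\begin{lemma}\label{lem:1}
Suppose C0) holds. All matrices below are complex and nonrandom.

i) If $M$ has $n$ columns, then $E\|Me\|^2\le2\|M\|_\F^2$. If $M$ is $n\times n$, then
\[
E\Big|\sum_{s\ne t}M_{st}e_se_t\Big|^2\le C\|M\|_\F^2.
\]

ii) Attach to each window a square matrix $H_W$ of order $|W|$ with $\|H_W\|_\F\le1$ and $\sum_t|(H_W)_{tt}|\le1$. Suppose that $H_W=H$ for all full windows. Then, with $\nu=n/m$ and $0<\varepsilon\le1$,
\[
P\Big(\Big|\frac1m\sum_We_W^\top H_We_W-\nu\operatorname{tr}H\Big|>\varepsilon\nu\Big)\le\frac{C}{\varepsilon^2\nu}.
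\]
\end{lemma}

The next lemma says that an explosive recursion does explode, wherever it starts. It is an anti-concentration bound for a permuted sum; see \cite{DNPTV25} for that subject. We need it with no condition on $v$, and prove it by a martingale argument.

\begin{lemma}\label{lem:2}
Suppose C0) holds. Let $\rho,z_1\in\mathbb C$ be nonrandom and $z_{t+1}=\rho z_t+e_t$. For every integer $\ell\ge1$ with $|\rho|^\ell\ge2$,
\[
P\big(|z_{n+1}|\le\sqrt n\,|\rho|^\ell\big)\le C\ell/n.
\]
\end{lemma}

The third lemma is deterministic. Let $r=p+1$, and let $\Sh$ be the forward shift, $\Sh f_j=f_{j+1}$. Fix integers $m$ and $K$. Call a complex sequence $(f_j)_{j\ge1}$ \emph{slow} if it is annihilated by $\prod_{i=1}^r(\Sh-\omega_i)$ for some $\omega_i\in\mathbb C$ with $|\omega_i|^m\le2$. Call it \emph{fast} if the same holds with $|\omega_i|^m\le2^{-K^2}$.

\begin{lemma}\label{lem:3}
There is an integer $K\ge2$, depending only on $p$, such that the following hold whenever $m$ is a multiple of $2r(r+1)K$, $f$ is slow and $g$ is fast.

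i) Let $A$ be the $m\times m$ matrix with $A_{tu}=f_{t-u}$ for $t>u$ and $A_{tu}=g_{u-t+1}$ for $t\le u$. Then $\|(I-R)A\|_\F\ge c\|A\|_\F$ for every orthogonal projection $R$ of rank at most $r$.

ii) $\sum_{j\ge1}|g_j|^2\le C\sum_{t=1}^m|f_t+g_{m+1-t}|^2$.
\end{lemma}

We measure the separation of the explosive roots by
\[
\delta_{ij}=\frac{|\rho_i-\rho_j|}{|\rho_i\bar\rho_j-1|},\qquad
\Lambda=\Lambda(\phi)=1+\max_{i\ne j:\ |\rho_i|,|\rho_j|>1}\ \frac{\log(1/\delta_{ij})}{1+\log|\rho_i|}.
\]
Here $\delta_{ij}\in[0,1)$ is the pseudo-hyperbolic distance between $1/\rho_i$ and $1/\rho_j$, and an empty maximum is zero. So $\Lambda=1$ if at most one root is explosive, and $\Lambda=\infty$ exactly when an explosive root is repeated. For $p=1$ we also put
\[
\bar y=\frac1n\sum_{t=1}^ny_{t-1},\qquad S_n^2=\sum_{t=1}^n(y_{t-1}-\bar y)^2,\qquad \Gamma_k=1+\rho^2+\dots+\rho^{2(k-1)}.
\]
The three lemmas combine into the following estimate.

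\begin{lemma}\label{lem:4}
Suppose C0) holds and $\Lambda<\infty$. For every integer $k\ge1$ there is an event of probability at least $1-C\Lambda k/n$ on which $\|\Pi e\|^2\le Cn/k$. If $p=1$, then $S_n^2\ge cn\Gamma_k$ on the same event.
\end{lemma}

\subsection{Tail bounds for the first-order case}

Let $p=1$ and $n\ge3$. The least squares estimator and its $t$-ratio are
\[
\hat\rho=\frac1{S_n^2}\sum_{t=1}^n(y_{t-1}-\bar y)y_t,\qquad T_n=\frac{S_n(\hat\rho-\rho)}{\hat\sigma},
\]
where $(n-2)\hat\sigma^2$ is the residual sum of squares. We count undefined values as failures: $|\hat\rho-\rho|=\infty$ if $S_n=0$, and $|T_n|=\infty$ if $S_n\hat\sigma=0$. Put $\eta_n=P(e_1=\dots=e_n)$. For iid errors, $\eta_n=0$ if their law is continuous, and $\eta_n$ decays geometrically for any fixed nondegenerate law.

\begin{theorem}\label{th:1}
There is an absolute constant $C$ such that, under C1)--C2), for all $n\ge3$, $\mu,\rho\in\mathbb R$, $\lambda>0$ and integers $k\ge1$,
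\begin{align}
P(Q_n>\lambda)&\le C/\lambda,\label{eq:Q}\\
P(|T_n|>\lambda)&\le C(\lambda^{-2}+n^{-1})+\eta_n,\label{eq:T}\\
P\big(|\hat\rho-\rho|>C/\sqrt{k\Gamma_k}\,\big)&\le Ck/n+\eta_n.\label{eq:rate}
\end{align}
On the other hand, let $\rho=1$, $\mu=y_0=0$ and $e_t=\exp(1/U_t)$, where $U,U_1,U_2,\dots$ are iid uniform on $(0,1)$. Then, as $n\to\infty$,
\begin{equation}\label{eq:sharp}
\big(T_n,\ n(\hat\rho-1)\big)\overset{d}{\longrightarrow}\Big(-\sqrt{(1-U)/U},\ -1/U\Big).
\end{equation}
\end{theorem}

\begin{remark}
In \eqref{eq:sharp}, $P(|T_n|>\lambda)\to1/(1+\lambda^2)$ and $P(n|\hat\rho-1|>\lambda)\to\min(1,1/\lambda)$. So one fixed iid law attains the orders in \eqref{eq:Q}--\eqref{eq:rate}. The term $n^{-1}$ in \eqref{eq:T} is also needed: if $\mu=y_0=0$ and $e$ has one nonzero entry at a uniform position, then $\eta_n=0$ and $P(S_n=0)=1/n$.
\end{remark}

\begin{remark}
Take $k=\lceil\varepsilon n\rceil$ in \eqref{eq:rate}. Along any sequence of models with $\eta_n\to0$, the rate of $\hat\rho$ is at least $\sqrt n$. It is at least $\sqrt{n/(1-\rho)}$ for moderate deviations on the stationary side, at least $n$ at or near the unit root, and exponential for fixed $|\rho|>1$. These are worst-case rates. A particular error law or a nonzero drift may give faster ones.
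\end{remark}

\begin{remark}
For the pair $(\mu,\rho)$ we have the identity
\[
s_n^{-2}\sum_{t=1}^n\{\hat\mu-\mu+(\hat\rho-\rho)y_{t-1}\}^2=n\bar e^2/s_n^2+Q_n.
\]
So the joint statistic is tight exactly when Student's statistic of the errors is tight, whatever $\rho$ may be. The two terms behave in opposite ways. Student's statistic for iid errors need not be tight, but the self-normalized sum is sub-Gaussian whenever it is tight \citep{GGM97}. In contrast, $Q_n$ is always tight, but its limit may have no mean.
\end{remark}

\subsection{Tail bounds for the higher-order case}

For model \eqref{mod:p}, let $M_n(\phi)$ be the supremum of $\lambda P(Q_n>\lambda)$ over $\lambda>0$, $\mu\in\mathbb R$, and all errors and initial values satisfying C1)--C2). This is the best constant in \eqref{eq:Q} for the coefficient vector $\phi$.

\begin{theorem}\label{th:2}
There are constants $c,C>0$, depending only on $p$, such that for every $\phi\in\mathbb R^p$,
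\[
c\Lambda(\phi)\le\liminf_{n\to\infty}M_n(\phi)\le\sup_nM_n(\phi)\le C\Lambda(\phi).
\]
The lower bound remains true if we allow only nonrandom initial values and iid errors with finite variance.
\end{theorem}

\begin{remark}
Roots inside or on the unit circle cost nothing, whatever their multiplicity. A repeated explosive root is different: the proof shows that $Q_n$ can then be of order $n$ for Gaussian errors. The initial values in that example depend on $n$, so there is no conflict with the consistency theorem of \cite{LW83}. The mechanism resembles the one in \cite{PM13} for vector autoregressions with common explosive roots.
\end{remark}

\subsection{A uniform confidence set for the first-order case}

The constant in Theorem \ref{th:1} need not be known in order to use the theorem. Let $p=1$. For $b\in\mathbb R$ put $u_t=y_t-by_{t-1}$. For a permutation $\pi$, let $Q(b,\pi)$ be the statistic $Q_n$ of the series generated from $y_0$ with intercept $0$, coefficient $b$ and errors $u_{\pi(1)},\dots,u_{\pi(n)}$. For $\alpha\in(0,1)$ define
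\[
I_n=\big\{b:\ \#\{\pi:Q(b,\pi)\ge Q(b,\mathrm{id})\}>\alpha\,n!\big\}.
\]

\begin{theorem}\label{th:3}
Under C1)--C2), $P(\rho\in I_n)\ge1-\alpha$ for all $n\ge 3$ and $\mu,\rho\in\mathbb R$. Moreover, there is an absolute constant $C$ such that, for $n\ge C/\alpha$ and every data set with $S_n>0$,
\[
I_n\subset\big\{b:\ |b-\hat\rho|\le\sqrt{C/\alpha}\ \hat\sigma/S_n\big\}.
\]
\end{theorem}

\begin{remark}
The coverage statement is the classical permutation argument; the inclusion is the new part. Related sets were proposed by \cite{KVS15}, and \cite{SC24} proved consistency of such sets under fourth moments and finite-range dependence of the regressors. Since $\hat\sigma^2\le3s_n^2$, Lemma \ref{lem:4} shows that the diameter of $I_n$ is at most $C(\alpha n\Gamma_k)^{-1/2}$ with probability at least $1-Ck/n-\eta_n$.
\end{remark}

\section{Detailed proofs of the main results}

Some of the devices below are borrowed. Bounding the design from below block by block is as in \cite{SMTJR18}. Projecting out the solutions of the homogeneous recursion is used on the whole sample by \cite{ALZ26}. Expressing explosive components through future errors is as in \cite{PM13}. The Blaschke product in the proof of Lemma \ref{lem:4} is standard in interpolation theory \citep{SS61}.

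\begin{proof}[Proof of Lemma \ref{lem:1}]
i) The first bound follows from $E(ee^\top)=\frac n{n-1}(I-\one\one^\top/n)$. For the second, we may assume that $M$ is real and symmetric with zero diagonal. Put $\kappa=\sum v_i^4\le n^2$, and let $(n)_j$ be the falling factorial. Since $\sum v_i=0$,
\[
E(e_1^2e_2^2)=\frac{n^2-\kappa}{(n)_2},\qquad E(e_1^2e_2e_3)=\frac{2\kappa-n^2}{(n)_3},\qquad E(e_1e_2e_3e_4)=\frac{3n^2-6\kappa}{(n)_4}.
\]
Expanding the square therefore gives
\[
E(e^\top Me)^2\le C\Big\{\sum_{s,t}M_{st}^2+\frac1n\sum_s\Big(\sum_t|M_{st}|\Big)^2+\frac1{n^2}\Big(\sum_{s,t}|M_{st}|\Big)^2\Big\}.
\]
Each of the three terms is at most $\|M\|_\F^2$ by the Cauchy--Schwarz inequality.

ii) Write $m^{-1}\sum_We_W^\top H_We_W=e^\top Me$. If $m\le t\le n-m+1$, then $t$ occupies each position of a full window exactly once, so $M_{tt}=\operatorname{tr}H/m$. There are at most $2m$ other values of $t$, and at most $4m$ windows contain one of them. As $\sum e_t^2=n$ and $Ee_t^2=1$,
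\[
E\Big|\sum_tM_{tt}e_t^2-\nu\operatorname{tr}H\Big|\le\sum_t\Big|M_{tt}-\frac{\operatorname{tr}H}m\Big|\le4+2.
\]
Each entry of $M$ receives contributions from at most $m$ windows, so $\|M\|_\F^2\le m^{-1}\sum_W\|H_W\|_\F^2\le2\nu$. Now apply Markov's inequality to the diagonal part, and i) with Chebyshev's inequality to the rest.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:2}]
Put $b=80\ell$ and $N=n-b$. We may assume $N\ge1$. Note that $\sum_{j\ge0}|\rho|^{-j}\le2\ell$. Solving the recursion from the end of the sample gives
\begin{equation}\label{eq:back}
\rho z_t=\rho^{t-n}z_{n+1}-w_t,\qquad w_t=\sum_{s=t}^n\rho^{t-s}e_s.
\end{equation}
Let $\xi_t=E(e_t\mid e_1,\dots,e_{t-1})=(e_t+\dots+e_n)/(n-t+1)$. We claim that each of the following inequalities fails with probability at most $C\ell/n$:
\begin{gather*}
\sum_{t>N}e_t^2\le\frac n8,\qquad \Big|\sum_{t\le N}\rho^{t-N}e_t\Big|\le\frac{\sqrt n}8,\qquad\Big|\sum_{t\le N}(w_t-e_t)e_t\Big|\le\frac n8,\\
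\sum_{t\le n}|w_t|^2\le3n\ell,\qquad\sum_{t\le N}\xi_t^2\le\frac{2n}b.
\end{gather*}
The first left side has mean $b$. By Lemma \ref{lem:1} i), the second and third have second moments at most $4\ell$ and $Cn\ell$.

For the fourth, write $w=Be$. The diagonal entries of $B^*B$ are at most $2\ell$, and $\|B^*B\|_\F^2\le\|B\|^2\|B\|_\F^2\le8n\ell^3$. So the diagonal part of $e^\top B^*Be$ is at most $2n\ell$, and the rest exceeds $n\ell$ with probability at most $C\ell/n$.

The matrix of the fifth quadratic form has diagonal entries at most $\sum_{j>b}j^{-2}\le1/b$, and Frobenius norm at most $\sum_{b<j\le n}j^{-1}\le\sqrt{n/b}$. So its diagonal part is at most $n/b$, and the rest exceeds $n/b$ with probability at most $Cb/n$. This proves the claim.

Let $\mathcal E$ be the event that all five inequalities hold and $|z_{n+1}|\le\sqrt n|\rho|^\ell$. On $\mathcal E$ we have $\rho^{t-n}z_{n+1}=\theta\rho^{t-N}$ with $|\theta|\le\sqrt n$. Hence \eqref{eq:back} gives
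\[
\Big|\sum_{t\le N}\rho z_te_t\Big|\ge\frac{7n}8-\frac n8-\frac n8=\frac{5n}8,\qquad\sum_{t\le N}|\rho z_t|^2\le4n\ell+6n\ell=10n\ell.
\]
Define $h_t=\rho z_t\,I\big(\sum_{s\le t}|\rho z_s|^2\le10n\ell\big)$ for $t\le N$. Then $h_t$ is a function of $e_1,\dots,e_{t-1}$, and $\sum|h_t|^2\le10n\ell$ always. On $\mathcal E$ we have $h_t=\rho z_t$ and $|\sum h_t\xi_t|\le(10n\ell\cdot2n/b)^{1/2}=n/2$, so that $|\sum h_t(e_t-\xi_t)|\ge n/8$. The summands here are martingale differences, and $e_t$ and $e_n$ have the same conditional law given $e_1,\dots,e_{t-1}$. Thus
\[
E\Big|\sum_{t\le N}h_t(e_t-\xi_t)\Big|^2\le\sum_{t\le N}E(|h_t|^2e_t^2)=E\Big(e_n^2\sum_{t\le N}|h_t|^2\Big)\le10n\ell.
\]
It follows that $P(\mathcal E)\le640\ell/n$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:3}]
Write $\|f\|_J$ for the Euclidean norm of $f$ on an index set $J$. Consider a sequence annihilated by $\prod_i(\Sh-\omega_i)$, and let $N_j$ be its norm on the $j$th block of $h$ consecutive indices. The sequence is also annihilated by $\prod_i(\Sh^h-\omega_i^h)$. Hence, if $|\omega_i|^h\le\theta$ for all $i$,
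\begin{equation}\label{eq:block}
N_{j+r}\le\{(1+\theta)^r-1\}\max(N_j,\dots,N_{j+r-1}).
\end{equation}
For $f$, take $h=m/\{2r(r+1)\}$ and $\theta=2$. With $b=m/(r+1)$, iteration of \eqref{eq:block} gives
\begin{equation}\label{eq:slow}
\|f\|_{[1,m]}\le C_0\|f\|_{[1,b/2]},
\end{equation}
where $C_0$ depends on $r$ but not on $K$.

For $g$, take $h=m/K$ and $\theta=2^{-K}$. Let $K\ge2r$ be so large that $\gamma=(1+2^{-K})^r-1\le1/2$. By induction, $N_j\le\gamma^{\lfloor(j-1)/r\rfloor}\|g\|$. Hence $\|g\|_{(m/2,\infty)}\le2r\gamma\|g\|$ and $\sum|g_j|\le\sqrt h\sum N_j\le2r\sqrt{m/K}\|g\|$. Given $\varepsilon\in(0,1/2]$, we can therefore choose $K=K(r,\varepsilon)$ so that
\begin{equation}\label{eq:fast}
\|g\|_{(m/2,\infty)}\le\varepsilon\|g\|,\qquad\sum_j|g_j|\le\varepsilon\sqrt m\,\|g\|.
\end{equation}

i) Write $A=A_++A_-$, where $A_+$ is the strictly lower triangular part. We first show that
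\begin{equation}\label{eq:plus}
\|(I-R)A_+\|_\F\ge c_0\|A_+\|_\F,
\end{equation}
with $c_0\in(0,1)$ not depending on $K$. Normalize so that $\|A_+\|_\F=1$. The matrix $A_+$ is block lower triangular, with $r+1$ equal diagonal blocks $B$ of order $b$. By \eqref{eq:slow} and $\|A_+\|_\F^2\le m\|f\|_{[1,m]}^2$,
\[
\|B\|_\F^2\ge\frac b2\|f\|_{[1,b/2]}^2\ge c_1:=\frac1{2(r+1)C_0^2}.
\]
Suppose first that $\|B\|^2\le c_1/(2r)$. The leading block of $RA_+$ has rank at most $r$, so the Eckart--Young theorem gives $\|(I-R)A_+\|_\F^2\ge\|B\|_\F^2-r\|B\|^2\ge c_1/2$.

Otherwise choose unit vectors $u,u'$ with $u^*Bu'=\|B\|$, and put $U=I_{r+1}\otimes u$ and $V=I_{r+1}\otimes u'$. Then $U^*A_+V$ is triangular of order $r+1$, has norm at most one, and has all diagonal entries equal to $\|B\|$. Its least singular value is at least its determinant $\|B\|^{r+1}$. Since $U^*RA_+V$ is singular, $\|(I-R)A_+\|\ge\{c_1/(2r)\}^{(r+1)/2}$. This proves \eqref{eq:plus}.

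By \eqref{eq:fast}, $\|A_-\|_\F^2\ge\frac m2(1-\varepsilon^2)\|g\|^2\ge\frac m4\|g\|^2$ and $\|A_-\|\le\sum|g_j|\le2\varepsilon\|A_-\|_\F$. Hence
\[
\|RA\|_\F\le\sqrt{1-c_0^2}\,\|A_+\|_\F+2\varepsilon\sqrt r\,\|A_-\|_\F\le\sqrt{1-c_0^2+4r\varepsilon^2}\,\|A\|_\F.
\]
This gives i) when $4r\varepsilon^2\le c_0^2/2$.

ii) Let $d=(f_t+g_{m+1-t})_{t=1}^m$. By \eqref{eq:slow} and \eqref{eq:fast}, $\|f\|_{[1,m]}\le C_0\|f\|_{[1,m/2]}\le C_0(\|d\|+\varepsilon\|g\|)$. Thus
\[
(1-\varepsilon)\|g\|\le\|g\|_{[1,m]}\le\|d\|+\|f\|_{[1,m]}\le(1+C_0)\|d\|+C_0\varepsilon\|g\|.
\]
This gives ii) when $(1+C_0)\varepsilon\le1/2$. We fix $\varepsilon$ satisfying both requirements, and then fix $K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:4}]
\emph{Step 1: the window length.} Consider the $p+1$ numbers $m=2r(r+1)K^{2j+1}k$, $0\le j\le p$. A given root satisfies $2<|\rho_i|^m<2^{K^2}$ for at most one of them. So we can fix $m$, with $2k\le m\le Ck$, and label the roots so that
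\[
|\rho_i|^m\ge2^{K^2}\quad(i\le q),\qquad|\rho_i|^m\le2\quad(i>q),
\]
for some $0\le q\le p$. If $m>n$, the probability bound is trivial. So assume $m\le n$ and put $\nu=n/m$.

\emph{Step 2: a representation on each window.} The model reads $\chi(\Sh)y_{t-p}=\mu+e_t$. For an explosive root $\rho_i$, put $\chi_i(z)=\chi(z)/(z-\rho_i)$ and
\begin{equation}\label{eq:z}
z_{it}=\chi_i(\Sh)y_{t-p}+\frac{\mu}{\rho_i-1},\qquad\text{so that}\qquad z_{i,t+1}=\rho_iz_{it}+e_t.
\end{equation}
The starting value $z_{i1}$ is nonrandom. Put also $\chi_0(z)=\prod_{i>q}(z-\rho_i)$, $\zeta_t=(\chi/\chi_0)(\Sh)y_{t-p}$ and $Z_t=(1,\zeta_t,\dots,\zeta_{t+p-q-1})^\top$. Since $\chi_0(\Sh)\zeta_t=\mu+e_t$, we have
\[
Z_{t+1}=GZ_t+\gamma e_t,
\]
where $G$ and $\gamma$ are nonrandom and $G$ has characteristic polynomial $(z-1)\chi_0(z)$. If $q=p$, this means $Z_t=G=1$ and $\gamma=0$.

As $\Lambda<\infty$, the roots $\rho_1,\dots,\rho_q$ are simple. By partial fractions, the polynomials $\chi_i$ ($1\le i\le q$) and $z^j\chi/\chi_0$ ($0\le j<p-q$) span all polynomials of degree less than $p$. So every $x\in\X$ has the form
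\[
x_t=\beta_0^\top Z_t+\sum_{i=1}^q\beta_iz_{it},\qquad\beta=(\beta_0^\top,\beta_1,\dots,\beta_q)\in\mathbb C^r.
\]
On a window $W=\{t_0+1,\dots,t_1\}$, solve for $Z_t$ from the left end and for $z_{it}$ from the right end. This gives
\begin{equation}\label{eq:rep}
x_W=d_W+A_We_W,\qquad A_W=(\psi_{t-u})_{t,u\in W},
\end{equation}
where
\begin{gather*}
(d_W)_t=\beta_0^\top G^{t-t_0-1}Z_{t_0+1}+\sum_{i=1}^q\beta_i\rho_i^{t-t_1-1}z_{i,t_1+1},\\
\psi_j=\beta_0^\top G^{j-1}\gamma\quad(j\ge1),\qquad\psi_j=-\sum_{i=1}^q\beta_i\rho_i^{j-1}\quad(j\le0).
\end{gather*}
The vector $d_W$ solves the recurrence with characteristic polynomial $(z-1)\chi(z)$. Let $R_W$ be the orthogonal projection on the space of all solutions on $W$. It is nonrandom, depends only on $|W|$, and has rank at most $r$. Write $A$ and $R$ for the matrices of a full window. Each $A_W$ is a leading submatrix of $A$. The sequence $(\psi_j)_{j\ge1}$ is slow by the Cayley--Hamilton theorem, and $(\psi_{1-j})_{j\ge1}$ is fast. So Lemma \ref{lem:3} i) gives $\|(I-R)A\|_\F\ge c\|A\|_\F$.

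\emph{Step 3: the event.} As $\beta$ varies, $A$ ranges over a nonrandom linear space of dimension at most $r$. Choose a basis $A^{(1)},A^{(2)},\dots$ that is orthonormal for the Frobenius inner product. Lemma \ref{lem:1} ii) applies when $H_W$ is any one of
\[
R_W/r,\qquad A_W^{(i)}\text{ with its diagonal deleted},\qquad A_W^{(i)*}A_W^{(j)},\qquad A_W^{(i)*}(I-R_W)A_W^{(j)}.
\]
For the last two, its hypotheses follow from the Cauchy--Schwarz inequality. The coefficients of $A$ in the basis have absolute sum at most $\sqrt r\|A\|_\F$. Take $\varepsilon$ small in terms of $p$. Then, outside an event of probability at most $C/\nu$, we have simultaneously for all $\beta$
\begin{align}
\frac1m\sum_W\|R_We_W\|^2&\le2r\nu,&\Big|\frac1m\sum_We_W^\top A_We_W-n\psi_0\Big|&\le\nu\|A\|_\F,\label{eq:e1}\\
\frac1m\sum_W\|A_We_W\|^2&\le2\nu\|A\|_\F^2,&\frac1m\sum_W\|(I-R_W)A_We_W\|^2&\ge c\nu\|A\|_\F^2.\label{eq:e2}
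\end{align}
Let $W'=\{n-m+1,\dots,n\}$ and $\ell=m(1+2p\lceil\Lambda\rceil)$. By Lemma \ref{lem:1} i), $E\sum_i\|A^{(i)}e_{W'}\|^2\le2r$. By this and Lemma \ref{lem:2}, outside a further event of probability at most $C\Lambda/\nu$,
\begin{equation}\label{eq:e3}
\|Ae_{W'}\|^2\le\nu\|A\|_\F^2\ \text{ for all }\beta,\qquad|z_{i,n+1}|>\sqrt n\,|\rho_i|^\ell\ \text{ for all }i\le q.
\end{equation}
From now on we work on the event where \eqref{eq:e1}--\eqref{eq:e3} hold. Its probability is at least $1-C\Lambda k/n$.

\emph{Step 4: the inner product of $x$ and $e$.} Since $(I-R_W)x_W=(I-R_W)A_We_W$, \eqref{eq:e2} gives
\begin{equation}\label{eq:low}
\|x\|^2=\frac1m\sum_W\|x_W\|^2\ge c\nu\|A\|_\F^2.
\end{equation}
By \eqref{eq:rep}, \eqref{eq:e2} and \eqref{eq:low}, $m^{-1}\sum_W\|d_W\|^2\le C\|x\|^2$. Also $e^\top x=m^{-1}\sum_We_W^\top x_W$ and $e_W^\top d_W=(R_We_W)^*d_W$. So \eqref{eq:e1} and the Cauchy--Schwarz inequality give
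\begin{equation}\label{eq:inner}
|e^\top x-n\psi_0|\le C\sqrt\nu\,\|x\|+\nu\|A\|_\F\le C\sqrt\nu\,\|x\|.
\end{equation}

\emph{Step 5: the term $n\psi_0$.} By \eqref{eq:e3} and \eqref{eq:low}, $\|d_{W'}\|\le C\|x\|$. Put $a_i=1/\rho_i$. The vector $d_{W'}$ has the form required in Lemma \ref{lem:3} ii), with $g_j=\sum_{i\le q}\beta_iz_{i,n+1}a_i^j$. Hence $\|g\|\le C\|x\|$. Fix $i\le q$ and let
\[
h(z)=\sum_{s\ge0}h_sz^s=\frac1{1-\bar a_iz}\prod_{j\le q,\,j\ne i}\frac{z-a_j}{1-\bar a_jz}.
\]
The product has modulus one on the unit circle, so $\sum|h_s|^2=(1-|a_i|^2)^{-1}$. Moreover $\sum_sh_sg_{s+1}=\beta_iz_{i,n+1}a_ih(a_i)$. By the Cauchy--Schwarz inequality,
\[
\|g\|\ge\frac{|\beta_iz_{i,n+1}|}{\sqrt{|\rho_i|^2-1}}\prod_{j\le q,\,j\ne i}\delta_{ij}.
\]
Since $m\log|\rho_i|\ge1$, we have $\log(1/\delta_{ij})\le\Lambda(1+\log|\rho_i|)\le2\Lambda m\log|\rho_i|$. So the last product is at least $|\rho_i|^{m-\ell}$. Together with \eqref{eq:e3}, this yields
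\begin{equation}\label{eq:expl}
C\|x\|^2\ge n|\beta_i|^2\frac{|\rho_i|^{2m}}{|\rho_i|^2-1}\ge n|\beta_i|^2\sum_{j=0}^{m-1}|\rho_i|^{2j}\ge nm|\beta_i|^2.
\end{equation}
Therefore $n|\psi_0|\le n\sum_{i=1}^q|\beta_i|\le C\sqrt\nu\|x\|$. By \eqref{eq:inner}, $|e^\top x|\le C\sqrt\nu\|x\|$ for every $x\in\X$. That is, $\|\Pi e\|^2\le C\nu\le Cn/k$.

Finally, let $p=1$ and take $x_t=y_{t-1}-\bar y$, so that $\|x\|=S_n$. If $q=1$, then $\beta_1=1$, and \eqref{eq:expl} gives $S_n^2\ge cn\Gamma_k$. If $q=0$, then $\psi_j=\rho^{j-1}$ for $j\ge1$. As $k\le m/2$, we get $\|A\|_\F^2\ge m\Gamma_k/2$, and \eqref{eq:low} gives the same bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
We first show, for every $p$ and $\Lambda<\infty$, that
\begin{equation}\label{eq:main}
P(Q_n>\lambda)\le C\Lambda/\lambda.
\end{equation}
We may assume C0), and also $\lambda<n$ because $Q_n\le n$. With $C$ as in Lemma \ref{lem:4}, apply that lemma with $k=\lceil Cn/\lambda\rceil\le(C+1)n/\lambda$. This proves \eqref{eq:main}, and \eqref{eq:Q} is the case $p=1$.

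Now let $p=1$. When $s_n>0$ and $S_n>0$,
\[
\|\Pi\tilde e\|=S_n|\hat\rho-\rho|,\qquad(n-2)\hat\sigma^2=\|\tilde e\|^2-\|\Pi\tilde e\|^2,\qquad T_n^2=\frac{(n-2)Q_n}{n-Q_n}.
\]
In that case $|T_n|>\lambda$ implies $Q_n>n\lambda^2/(n-2+\lambda^2)$. Also $P(s_n=0)=\eta_n$, and $P(s_n>0,S_n=0)\le C/n$ by Lemma \ref{lem:4} with $k=1$. So \eqref{eq:T} follows from \eqref{eq:Q}. On the event of Lemma \ref{lem:4} we have $|\hat\rho-\rho|^2\le C/(k\Gamma_k)$, which gives \eqref{eq:rate}.

For \eqref{eq:sharp}, first suppose that $e_t=I(t=\tau)$. Then $y_{t-1}=I(t>\tau)$, and
\begin{equation}\label{eq:spike}
\sum_t(y_{t-1}-\bar y)e_t=-\Big(1-\frac\tau n\Big),\qquad S_n^2=\tau\Big(1-\frac\tau n\Big),\qquad\|\tilde e\|^2=1-\frac1n.
\end{equation}
For $e_t=\exp(1/U_t)$, let $\tau$ be the position of the largest error, which is uniform on $\{1,\dots,n\}$. Divide the series by $e_\tau$. All other errors are then at most $\exp(-D_n)$, where $D_n=1/U_{(1)}-1/U_{(2)}$ and $U_{(1)}<U_{(2)}$ are the two smallest of $U_1,\dots,U_n$. The variable $D_n/n$ converges in law to a strictly positive limit. So the three identities in \eqref{eq:spike} hold up to $o_p(1)$. It follows that $n(\hat\rho-1)=-n/\tau+o_p(1)$ and $Q_n=(n-\tau)/\tau+o_p(1)$. Since $\tau/n$ converges in law to $U$, this proves \eqref{eq:sharp}.
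\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
The upper bound is \eqref{eq:main}. For the lower bound we use
\begin{equation}\label{eq:test}
Q_n\ge\frac{n|x^\top\tilde e|^2}{\|x\|^2\|\tilde e\|^2}\qquad\text{for every nonzero }x\text{ in the complex span }\X_{\mathbb C}\text{ of }\X.
\end{equation}
Let $\Lambda_0\ge2$ be a large absolute constant.

\emph{Case 1: $\Lambda\le\Lambda_0$.} Take standard normal errors and zero initial values, and let $\mu\to\infty$ with $n$ fixed. Then $(y_{t-1}/\mu)_{t=1}^n$ tends to a nonrandom vector $d$ with $d_1=0$ and $d_2=1$. Let $u$ be the unit vector along $d-\bar d\one$. By \eqref{eq:test} and Fatou's lemma,
\[
M_n(\phi)\ge P\{(u^\top e)^2>s_n^2\}.
\]
As $n\to\infty$, the right side tends to $P(|N(0,1)|>1)$, which is at least $c\Lambda$.

\emph{Case 2: $\Lambda_0<\Lambda<\infty$.} Label the roots so that the maximum defining $\Lambda$ is attained at $(i,j)=(1,2)$. Then $|\rho_1|\le|\rho_2|$. Put $\delta=\delta_{12}$, $a_i=1/\rho_i$ and $\kappa=(1-|a_1|^2)^{-1}$. Since $\log(1/\delta)=(\Lambda-1)(1+\log|\rho_1|)$, we have $\delta\le|a_1|\exp(1-\Lambda_0)$. So $\delta/|a_1|$ is as small as we wish. From
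\[
|a_1-a_2|=\delta|1-\bar a_1a_2|\le\delta(1-|a_1|^2+|a_1-a_2|)
\]
we get $|a_1-a_2|\le4\delta(1-|a_1|)$. In particular $|a_2|\ge|a_1|^2$. For $j\ge0$ put
\[
\Delta_j=a_1^j-a_2^j=(a_1-a_2)\sum_{s=0}^{j-1}a_1^sa_2^{j-1-s}.
\]
Then $|\Delta_j|\le4\delta$, and $\|\Delta\|\le4\delta\sqrt\kappa$ by Young's convolution inequality.

Take $\mu=0$ and define $z_{it}$ by \eqref{eq:z}. Consider initial values $y_{t-p}=\sum_jc_j\rho_j^{t-1}$, $1\le t\le p$, with the sum over the explosive roots. They give $z_{i1}=c_i\chi'(\rho_i)$, and $\chi'(\rho_i)\ne0$. So real initial values produce any values of the $z_{i1}$ that are conjugate at conjugate roots. We choose them so that
\[
\rho_1^nz_{11}=-\rho_2^nz_{21}=\iota\,\delta^{-1/2},
\]
where $\iota=\sqrt{-1}$ if $\rho_2=\bar\rho_1$, and $\iota=1$ otherwise.

Let the errors be iid Bernoulli with mean $1/n$, and put $J=\log(1/\delta)/(8\log|\rho_1|)$. For $n>J+1$, with probability at least $J/(3n)$ we have $e_t=I(t=\tau)$ for some $\tau$ with $0\le n-\tau\le J$. On this event,
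\[
z_{i,n+1}=\rho_i^nz_{i1}+\rho_i^{n-\tau},\qquad|\rho_i|^{n-\tau}\le\delta^{-1/4}\qquad(i=1,2).
\]
Hence $|z_{1,n+1}|\le2\delta^{-1/2}$, and $\beta=-z_{1,n+1}/z_{2,n+1}$ satisfies $|\beta-1|\le4\delta^{1/4}$. By \eqref{eq:back},
\[
x_t:=\rho_1z_{1t}+\beta\rho_2z_{2t}=z_{1,n+1}\Delta_{n-t}-(a_1^{\tau-t}+\beta a_2^{\tau-t})I(t\le\tau).
\]
If $\Lambda_0$ is large enough, then
\[
\|x\|\le(8\sqrt\delta+1+|\beta|)\sqrt\kappa\le3\sqrt\kappa,\qquad|x_\tau|\ge|1+\beta|-8\sqrt\delta\ge3/2.
\]
For $n>36\kappa$ it follows that $|x^\top\tilde e|\ge|x_\tau|-\|x\|/\sqrt n>1$. As $\|\tilde e\|\le1$, \eqref{eq:test} gives $Q_n>n/(9\kappa)$. Thus $M_n(\phi)\ge J/(27\kappa)$ for all large $n$. Finally,
\[
\kappa\log|\rho_1|=\log|\rho_1|+\frac{\log|\rho_1|}{|\rho_1|^2-1}\le1+\log|\rho_1|,
\]
so $J/\kappa\ge(\Lambda-1)/8\ge\Lambda/16$.

\emph{Case 3: $\Lambda=\infty$.} Let $\rho$ be an explosive root of multiplicity $k\ge2$. Take $\mu=0$, standard normal errors, and initial values $y_{t-p}=Ld_t$ for $1\le t\le p$, where $d_t=\operatorname{Re}(t^{k-2}\rho^t)$. Since $\chi(\Sh)d=0$, the difference $y_{t-p}-Ld_t$ does not depend on $L$ for any $t$.

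The polynomial $\chi(z)/(z-\rho)$, evaluated at $\Sh$, annihilates $d$. So the process $z_t$ of \eqref{eq:z} for this root does not depend on $L$. The polynomial $\chi(z)/(z-\rho)^2$ maps $d$ to a nonzero multiple of $(\rho^t)$. So, as $L\to\infty$ with $n$ fixed, $\X_{\mathbb C}$ contains vectors tending to $(\rho^t)_{t=1}^n$. By \eqref{eq:back}, it also contains vectors tending to $w$. Hence
\[
\liminf_{L\to\infty}\frac{Q_n}n\ge\frac{|w^\top\tilde e|^2}{\|w\|^2\|\tilde e\|^2}.
\]
The quadratic forms $w^\top\tilde e$, $\|w\|^2$ and $\|\tilde e\|^2$ have variances $O(n)$. Their means are $n$, $n/(1-|\rho|^{-2})$ and $n$, up to $O(1)$. So the right side tends to $1-|\rho|^{-2}$ in probability. By Fatou's lemma, $\liminf_nM_n(\phi)/n>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
At $b=\rho$, the variables $u_t=\mu+e_t$ are exchangeable and independent of $y_0$. Given $y_0$ and their order statistics, $Q(\rho,\mathrm{id})$ is distributed as a uniform draw from the $n!$ values $Q(\rho,\pi)$. This gives the coverage bound.

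Now fix the data and $b$, and let $C_1$ be the constant in \eqref{eq:Q}. Apply \eqref{eq:Q} to a uniformly random permutation of $(u_t)$. It shows that the fraction of $\pi$ with $Q(b,\pi)\ge\lambda$ is at most $C_1/\lambda$. So $b\in I_n$ implies $Q(b,\mathrm{id})\le C_1/\alpha$.

The identity permutation reproduces the observed series. Put $D=S_n^2(\hat\rho-b)^2$ and $\tilde u=u-\bar u\one$. Then $\|\Pi\tilde u\|^2=D$ and $\|\tilde u\|^2=D+(n-2)\hat\sigma^2$. Hence $b\in I_n$ implies
\[
nD\le(C_1/\alpha)\{D+(n-2)\hat\sigma^2\}.
\]
For $n\ge2C_1/\alpha$ this yields $D\le2C_1\hat\sigma^2/\alpha$, as required.
\end{proof}

\section{Concluding remarks}

For the coefficient of an AR(1) model with intercept, assumptions on the error distribution are needed to identify a limit law. They are not needed for tightness of the $t$-ratio, for $\sqrt n$-consistency, or for a valid confidence set of the usual order of length. The Chebyshev inequality persists in higher orders exactly when no explosive root is repeated.

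Exchangeability cannot be replaced by independence: by \eqref{eq:spike}, a single error at $t=1$ gives $Q_n=n$ at the unit root. The constants produced by our proof are large, so confidence sets should be computed from Theorem \ref{th:3} rather than from \eqref{eq:T}. We have not determined the best numerical constant for $p=1$, nor the dependence of the constants on $p$.

\end{document}
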